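# How Long Can Rejected Events Be Reused? Sharp Horizons for Class-Stratified Replay of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test their hierarchical bandit method HATCH, Yang, Li, Qin and Ye introduced an offline evaluator that draws a user class and then samples logged events of that class until one matches the recommendation. Only the accepted event is deleted. We ask when this evaluator reproduces an online run. Suppose the log has $N$ events with $K$ uniformly logged arms, and put $n=N/K$. For horizons $T=o(n)$ we give a necessary and sufficient condition for each algorithm, in terms of the within-class variance of the *age* of its recommendations. Over all algorithms, the worst error in total variation and in click-through rate (CTR) is $\Theta(\min\{1,T^{3/2}/n\})$, so the safe horizon is $n^{2/3}$. Good learners are also affected: on a linear two-armed problem, every algorithm with subpolynomial regret has critical horizon $n^{4/5+o(1)}$. When $T$ is proportional to $n$, we find the exact factors by which a group of users can be overrepresented or underrepresented.

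**Keywords:** contextual bandits, recommendation system, offline evaluation, rejection sampling

## 1 Introduction

A contextual bandit algorithm changes its recommendations as it collects feedback. Evaluating it offline therefore means simulating its whole learning process. The replay method of Li et al. [2, 3] scans a uniformly randomized log and discards every event that disagrees with the algorithm. This gives an exact online run of about $n=N/K$ rounds.

HATCH [1] allocates its budget across user classes and personalizes the arm within a class. To keep the class distribution fixed during testing, its authors replace replay by a new evaluator [1, Algorithm 2]. In that evaluator, rejected events stay in the log and may be sampled again.

The evaluator does fix the class distribution, but it changes the distribution of users inside a class. Users who have long been assigned the same arm have lost part of their matching events. Users whose arm has just changed have a full supply, and are drawn too often. A fixed policy never shows this effect, and neither does a policy that depends only on the class. It arises when personalization happens below the level of stratification, as in HATCH.

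This paper determines when the effect matters. Its contributions are the following.

- We give an exact description of the evaluator in which the log no longer appears (Lemma 1). It yields a fidelity criterion for each algorithm and a Gaussian formula in the critical window (Theorem 1).
- For algorithms that deviate from a fixed policy at most $R$ times in expectation, we show that the worst error is $\Theta(\min\{1,T\sqrt R/n\})$ (Theorem 2).
- We prove that all learners with subpolynomial regret share the critical exponent $4/5$ on a linear problem (Theorem 3).
- We find the best possible bounds on the distortion of the user distribution when $T/n$ is a constant (Theorem 4).

Section 2 reviews earlier work and defines the problem. Section 3 develops the method and Section 4 states the theorems. Section 5 evaluates them on examples, Section 6 contains the proofs, and Section 7 concludes.

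## 2 Related Work & Preliminaries

### 2.1 Offline evaluation of bandit algorithms

The exactness of replay [3] rests on examining each event once, as Tang et al. [8] also note for per-state rejection sampling. Mandel et al. [6, 7] keep unused events in queues when the state space is finite. Nicol, Mary and Preux [5] lengthen runs by bootstrapping the log. Meng, Chen and Gao [9] and Wen [10] share feedback exactly between runs, using live interactions.

The closest error analysis is that of Dudík et al. [4, Lemma 2]. For a one-pass evaluator with bias mass at most $\varepsilon$ per round, they bound the total variation error of the run by $\varepsilon T/(1-\varepsilon)$. In our problem the error of one round can have order $T/n$. Adding errors in this way therefore certifies only $T=o(\sqrt n)$, and gives no lower bound. We know of no earlier analysis of the evaluator in [1].

### 2.2 Sampling without replacement

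Diaconis and Freedman [11] compare sampling with and without replacement from a fixed urn. Here the eligible part of the urn changes adaptively.

We borrow several ideas:

- sampling through random priorities [12];
- summing conditional $\chi^2$ divergences before applying Pinsker's inequality [13];
- predictable criteria for contiguity and separation [14, Chapter V].

The problem in Theorem 3 is a version of the one-armed bandit with a covariate studied in [16].

### 2.3 Setting

Contexts have law $\mu$ on a standard Borel space. The space is partitioned into classes $\mathcal X_1,\dots,\mathcal X_J$ with $\phi_j=\mu(\mathcal X_j)>0$. There are $K\ge2$ arms, and rewards have law $\nu(\cdot\mid x,a)$ on $[0,1]$. An event is a triple $z=(x,a,r)$. Let
$$Q(dz)=\mu(dx)\,\mathrm{count}(da)\,\nu(dr\mid x,a).$$
This measure has mass $K$, and $\|\cdot\|$ denotes the norm of $L^2(Q)$.

An algorithm uses a random seed and the events $z_1,\dots,z_{t-1}$ to choose a policy $\pi_t$ from contexts to arms. Put $g_t(z)=\mathbf 1\{a=\pi_t(x)\}$. Online, $z_t$ has conditional law $g_tQ$. A budget rule such as that of HATCH is part of the algorithm: matching uses the recommended arm, and the algorithm may then ignore the event.

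In round $t$, the evaluator of [1] does the following.

- It draws a class $j_t$ from $\phi$.
- It samples remaining events of that class uniformly until one has $g_t=1$.
- It passes that event to the algorithm and deletes it from the log.

If no event matches, the run *stalls*. We then end it with a special symbol and count the missing rewards as zero.

Let $P$ and $\hat P$ be the laws of the seed and $(z_1,\dots,z_T)$ online and under the evaluator. The law $\hat P$ averages over the log. We study
$$D=\mathrm{TV}(\hat P,P),\qquad\text{with}\quad n=N/K,\quad\theta=T/n.$$
Constants $c,C>0$, including those in $\Theta(\cdot)$, depend only on $\phi$. In limits, $\phi$ is fixed.

## 3 Method

**Assumption 1.** The log consists of $N\ge T$ independent events with law $Q/K$. The classes and the seed are independent of the log.

### 3.1 An exact description of the evaluator

Let $U_1<\dots<U_N$ be the order statistics of $N$ independent uniform points of $[0,K]$. Put $U_0=0$ and $\varepsilon_t=U_t-U_{t-1}$. In the following process, $w_t(x,a)$ records how much of the supply at $(x,a)$ is left.

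> **Algorithm 1: The depletion process**
>
> Draw the seed and the $U_t$ independently, and set $w_0=1$. For $t=1,\dots,T$:
>
> 1. On each class, let $\bar w_t$ be the $\mu$-average of $w_{t-1}(x,\pi_t(x))$ over that class. Put $\ell_t=w_{t-1}/\bar w_t$.
> 2. Draw $z_t$ from $\ell_tg_tQ$, and let $j_t$ be its class.
> 3. Put $u_t=\varepsilon_t/(\phi_{j_t}\bar w_t)$, with $\bar w_t$ taken on class $j_t$. If $u_t\ge1$, discard $z_t$ and stall.
> 4. Set $w_t=w_{t-1}\,(1-u_tg_t\mathbf 1_{\mathcal X_{j_t}})$.

The classes $j_t$ are i.i.d. with law $\phi$ and independent of the spacings $\varepsilon_t$. We continue drawing them after a stall. Let $\mathcal F_t$ be generated by the seed and $(z_s,j_s,\varepsilon_s)_{s\le t}$.

With $\eta_t=\varepsilon_t\mathbf 1_{\mathcal X_{j_t}}/\phi_{j_t}$, the update reads
$$w_t=w_{t-1}-\eta_tg_t\ell_t.\tag{1}$$
Define the *load* of class $j$ and the *consumption* at $x$ by
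$$\beta_j(t)=\sum_{s\le t,\ j_s=j}\frac{\varepsilon_s}{\phi_j},\qquad y_t(x)=\sum_a\bigl(1-w_t(x,a)\bigr).$$

**Lemma 1.**

(a) The run produced by Algorithm 1 has law $\hat P$.

(b) Until a stall, $y_t$ has average $\beta_j(t)$ on $\mathcal X_j$, and $\prod_aw_t(x,a)$ takes a single value $\Pi_j(t)$ there. For $x\in\mathcal X_j$,
$$1-\Pi_j(t)\le y_t(x)\le K\bigl(1-\Pi_j(t)^{1/K}\bigr),\qquad w_t(x,a)\ge1-\beta_j(t).\tag{2}$$
No stall occurs while all loads are below $1$.

(c) Let $t\le T\le N/2$, and let $F_s$ be $\mathcal F_{s-1}$-measurable functions with $\|F_s\|\le1$. Then
$$\mathbb E\Bigl\|\sum_{s\le t}(\eta_s-1/n)F_s\Bigr\|^2\le CT/n^2.$$

### 3.2 The age of a recommendation

The *age* $A_t(z)=\sum_{s<t}g_s(z)$ counts the earlier policies that assigned arm $a$ to context $x$. Define
$$\sigma_t^2=\sum_j\phi_j\operatorname{Var}\bigl(A_t(x,\pi_t(x))\mid x\in\mathcal X_j\bigr),\qquad V_t=\frac1{n^2}\sum_{s\le t}\sigma_s^2,\qquad V=V_T.$$
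The variance is over $x\sim\mu$ with the policies held fixed. Thus $V_t$ is known before round $t$.

Let $\Gamma_t$ be the operator that subtracts from a function its $g_tQ$-average on each class. For $\theta\le1/4$, let $P^*$ be the law of the run in which $z_t$ is drawn from $\ell_t^*g_tQ$, where
$$\ell_t^*=1-\Gamma_tA_t/n.$$

**Lemma 2.** Let $\theta\le1/4$ and $b\ge1$, and put $\tau=\max\{t\le T:V_t\le b\}$. The laws of the run stopped at $\tau$ under $\hat P$ and $P^*$ differ in total variation by at most
$$\mathrm{err}(b):=C\theta\sqrt{1+b}.$$

## 4 Fidelity Analysis of the Evaluator

In the first theorem, the distribution of $V$ is taken under the *online* law $P$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** Let $\theta\le1/4$ and $h=\mathbb E_P\min\{1,V\}$. For every algorithm and every $b\ge1$,
$$h/52-C\theta\le D\le2\sqrt h+C\theta,\tag{3}$$
$$D\ge P(V>b)-e^{-(b-1)/12}-\mathrm{err}(b).\tag{4}$$
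Along any sequence of problems and algorithms with $\theta\to0$:

1. **(Faithful case)** $D\to0$ if and only if $V\to0$ in probability.
2. **(Separated case)** $D\to1$ if and only if $V\to\infty$ in probability.
3. **(Critical case)** If $V\to v\in(0,\infty)$ in probability, then $D\to2\Phi(\sqrt v/2)-1$.

The proof has three steps. We use Lemma 2 to replace $\hat P$ by $P^*$. We then bound the likelihood ratio of $P^*$ through $V$, and finally take limits.

Say that an algorithm makes *at most $R$ deviations* if some fixed policy $\pi^\circ$ satisfies $\mathbb E_P\sum_t\mu(\pi_t\ne\pi^\circ)\le R$. Every algorithm makes at most $T$ deviations.

**Theorem 2.** Let $\mu$ be nonatomic, $3\le T\le N$ and $1\le R\le T$. Over algorithms with at most $R$ deviations,
$$\sup D=\Theta\bigl(\min\{1,\ T\sqrt R/n\}\bigr).$$
Over all algorithms and reward laws, the quantity $\mathrm{CTR}=T^{-1}\sum_tr_t$ satisfies
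$$\sup\bigl|\mathbb E_{\hat P}\mathrm{CTR}-\mathbb E_P\mathrm{CTR}\bigr|=\Theta\bigl(\min\{1,\ T^{3/2}/n\}\bigr).$$

The lower bound uses a specially chosen algorithm. The next theorem applies to every sufficiently good learner.

Let $x$ be uniform on $[0,1]$, with any fixed classes. Two arms have Bernoulli rewards with means
$$\tfrac12\quad\text{and}\quad\tfrac12+\tfrac12(x-\gamma),\qquad\gamma\in[\tfrac14,\tfrac34].$$
Regret is measured against the better arm for each user. Regret $O(\log T)$ is attainable. One estimates $\gamma$ by the average of $x+1-2r$ over past users with $x>3/4$, clips the estimate to $[1/4,3/4]$, and plays arm 2 above it.

**Theorem 3.** Take any sequence of algorithms whose expected online regret on this problem is at most $T^{o(1)}$, uniformly in $\gamma$. Let $n\to\infty$ and $T=n^{\alpha+o(1)}$.

1. If $0<\alpha<4/5$, then $\sup_\gamma D\to0$.
2. If $4/5<\alpha<1$, then $\sup_\gamma D\to1$.

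A large $D$ means that the simulated learning process can be distinguished from the real one. It need not mean that a particular average is badly biased. Our last theorem gives the sharp bounds for averages over users.

**Theorem 4.** Fix $K$ and $\theta\in(0,1)$, and let $T\to\infty$ with $T/n\to\theta$. Put
$$\lambda_-=\frac{1-(1-\theta/K)^K}{\theta},\qquad\lambda_+=\frac{K\bigl(1-(1-\theta)^{1/K}\bigr)}{\theta}.$$
For any algorithms, the probability of a stall tends to zero. For every measurable $f$ with values in $[0,1]$, under $\hat P$,
$$\lambda_-\int f\,d\mu-o_p(1)\le\frac1T\sum_{t\le T}f(x_t)\le\lambda_+\int f\,d\mu+o_p(1).$$
If $\mu$ is nonatomic, neither constant can be improved, even for schedules of policies fixed in advance.

## 5 Examples

The numbers below are evaluations of the theorems. No simulations are reported.

### 5.1 A warm start

Show arm 1 to everyone for $T/2$ rounds, then move half of each class to arm 2. In the second phase the two ages differ by $T/2$, so $V=T^3/(32n^2)$. If $T/n^{2/3}\to s\in(0,\infty)$, Theorem 1 gives
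$$D\to2\Phi\bigl(\sqrt{s^3/128}\bigr)-1.$$

### 5.2 The size of the Yahoo! Today experiment

The experiment in [1] uses $K=6$, $T=50{,}000$ and 1.28 million events. Half of the contexts are used to fit the classes, so we list both possible log sizes.

| $N$ | $n^{2/3}$ | $n^{4/5}$ | $\theta$ | $\lambda_-$ | $\lambda_+$ | $\lambda_+/\lambda_-$ |
|---|---|---|---|---|---|---|
| 1,280,000 | 3,570 | 18,300 | 0.234 | 0.907 | 1.114 | 1.23 |
| 640,000 | 2,250 | 10,500 | 0.469 | 0.824 | 1.281 | 1.55 |

If clicks depend only on the user, all schedules have the same true CTR. The last column is the supremum of the limiting ratio between two of their reported CTRs. This is a worst case under Assumption 1, and it does not show that the ranking reported in [1] is wrong.

## 6 Appendix

### 6.1 Proof of Lemma 1

**(a)** We construct the variables of Algorithm 1 from the evaluator. The induction hypothesis is that, given $\mathcal F_{t-1}$, the remaining $N-t+1$ events are independent with law $w_{t-1}Q/W$, where $W=\int w_{t-1}\,dQ=K-U_{t-1}$. It holds for $t=1$.

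Draw $j_t$, and call an event *eligible* if it has class $j_t$ and $g_t=1$. The eligible set has $w_{t-1}Q$-mass $W'=\phi_{j_t}\bar w_t$. Give each remaining event a fresh independent score. The score is uniform on $[0,W']$ if the event is eligible, and uniform on $[W',W]$ otherwise.

The scores are then i.i.d. uniform on $[0,W]$. Hence their minimum $\varepsilon_t$ has the conditional law of the next uniform spacing. Almost surely, the evaluator stalls exactly when $\varepsilon_t\ge W'$. Otherwise it selects a uniform eligible event, which we may take to be the one with the least score.

Condition on the index and the value of this minimum. The selected event has law $w_{t-1}Q/W'$ restricted to the eligible set. The other events are independent, each conditioned on having a score above $\varepsilon_t$. Their density is therefore proportional to $w_{t-1}(1-u_tg_t\mathbf 1_{\mathcal X_{j_t}})=w_t$, which has mass $W-\varepsilon_t$. This completes the induction.

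The conditional law of each spacing depends only on the earlier spacings. So all spacings may be drawn in advance.

**(b)** Integrating (1) over $\mathcal X_j$ gives the average of $y_t$. A round of class $j$ multiplies exactly one of $w(x,1),\dots,w(x,K)$ by $1-u_t$, for every $x\in\mathcal X_j$. So the product is constant on the class.

The bounds on $y_t$ follow from $1-\prod_aw_a\le\sum_a(1-w_a)$ and the AM–GM inequality. Averaging the lower bound gives $\Pi_j(t)\ge1-\beta_j(t)$, and $w_t\ge\Pi_j(t)$. Finally, if $j=j_t$ and $\beta_j(t)<1$, then
$$\varepsilon_t/\phi_j<1-\beta_j(t-1)\le\bar w_t,$$
so round $t$ does not stall.

**(c)** At every context,
$$\mathbb E[\eta_s\mid\mathcal F_{s-1}]=\kappa_s:=\frac{K-U_{s-1}}{N-s+2}.$$
The moments of uniform order statistics give
$$\mathbb EU_s=\frac{sK}{N+1},\qquad\operatorname{Var}U_s\le\frac{(\mathbb EU_s)^2}{s}\le\frac s{n^2},\qquad\mathbb E\varepsilon_s^2\le\frac2{n^2}.\tag{5}$$
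The terms $(\eta_s-\kappa_s)F_s$ are martingale differences in $L^2(Q)$, each with second moment at most $C/n^2$. Their sum has second moment at most $CT/n^2$.

By (5), $(\mathbb E(\kappa_s-1/n)^2)^{1/2}\le3\sqrt T/(nN)$. Summing these remaining terms by the triangle inequality contributes at most $3\sqrt T/n$ in root mean square. ∎

### 6.2 Proof of Lemma 2

Put $H=U_T/\min_j\phi_j$, so that $\mathbb EH^2\le C\theta^2$ by (5). Call round $t$ *active* if $V_t\le b$ and $U_{t-1}\le\min_j\phi_j/2$. This event is $\mathcal F_{t-1}$-measurable, and the active rounds form an initial segment. By Lemma 1(b), in an active round
$$1\ge w_{t-1}\ge1-\min\{H,1/2\},\qquad\ell_t\le2.$$

Modify Algorithm 1 as follows. In an active round, keep $z_t$ without testing for a stall. In later rounds, draw it from $\ell_t^*g_tQ$. The modified and original runs agree up to $\tau$ unless $H>1/2$, which has probability at most $C\theta^2$. We work with the modified run.

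Write $\|f\|_t=\|g_tf\|$, and note that $\Gamma_t$ is a contraction for this seminorm. Put
$$\Delta_t=w_{t-1}-1+A_t/n,\qquad\chi_t=\|\ell_t-1\|_t.$$
We have $\ell_t-1=(\Gamma_t\Delta_t-\Gamma_tA_t/n)/\bar w_t$ and $\|\Gamma_tA_t\|_t=\sigma_t$. Hence, in an active round,
$$\chi_t\le2\|\Delta_t\|+2\sigma_t/n,\qquad\|\ell_t-\ell_t^*\|_t\le2\|\Delta_t\|+2H\sigma_t/n.\tag{6}$$
Summing (1) gives
$$\Delta_t=-\frac1n\sum_{s<t}g_s(\ell_s-1)-\sum_{s<t}\Bigl(\eta_s-\frac1n\Bigr)g_s\ell_s.\tag{7}$$

Let $X^2=\mathbb E\sum\|\Delta_t\|^2$ and $Y^2=\mathbb E\sum\chi_t^2$, with sums over active rounds. Both are finite. Apply Cauchy–Schwarz to the first sum in (7). Apply Lemma 1(c) to the second, with $F_s=g_s\ell_s/2$ in active rounds and $F_s=0$ otherwise. This gives
$$X\le\theta Y+C\theta.$$
By (6), $Y\le2X+2\sqrt b$. Since $\theta\le1/4$, it follows that $X\le C\theta\sqrt{1+b}$. The second inequality in (6) now yields
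$$\mathbb E\sum_{t\text{ active}}\|\ell_t-\ell_t^*\|_t^2\le8X^2+8b\,\mathbb EH^2\le C\theta^2(1+b).$$

Relative entropy is at most $\chi^2$ divergence, and $\ell_t^*\ge1/2$. So, given $\mathcal F_{t-1}$, an active round contributes relative entropy at most $2\|\ell_t-\ell_t^*\|_t^2$. Other rounds contribute zero. Averaging out the hidden spacings can only decrease these terms, by convexity. The chain rule and Pinsker's inequality finish the proof. ∎

### 6.3 Proof of Theorem 1

*Step 1: Reduction to a likelihood ratio.* Expectations here are under $P$. The variables $\xi_t=\ell_t^*(z_t)-1$ are martingale differences. They satisfy $|\xi_t|\le\theta$ and have conditional variance $V_t-V_{t-1}\le\theta^2$.

Put $L_t=\prod_{s\le t}(1+\xi_s)$. The laws $P^*$ and $P$, stopped at $\tau$, are at total variation distance $d_b=\mathbb E(1-L_\tau)_+$. On $\{V\le b\}$ the stopped run is the whole run. Lemma 2 therefore gives
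$$d_b-\mathrm{err}(b)\le D\le d_b+\mathrm{err}(b)+P(V>b).\tag{8}$$

*Step 2: Bounds on $d_b$.* For $|\xi|\le1/4$,
$$-\log(1+\xi)\le-\xi+\xi^2,\qquad\sqrt{1+\xi}\le1+\frac\xi2-\frac{\xi^2}{12},\qquad\frac1{1+\xi}\le1-\xi+2\xi^2.\tag{9}$$

Take $b=1$. The first inequality and Pinsker's inequality give $d_1\le\sqrt{\mathbb EV_\tau}\le\sqrt h$. Also $P(V>1)\le h\le\sqrt h$. This proves the upper bound in (3).

The second inequality gives
$$d_1\ge1-\mathbb E\sqrt{L_\tau}\ge\frac1{12}\,\mathbb E\sum_{t\le\tau}\sqrt{L_{t-1}}\,(V_t-V_{t-1}).$$
Let $E=\{\min_{t\le\tau}L_t<1/4\}$. Optional stopping gives $P^*(E)\le P(E)/4$, so $P(E)\le4d_1/3$. Thus
$$\mathbb EV_\tau\le24d_1+P(E)\le26d_1.$$
Since $V_\tau\ge\min\{1,V\}/2$, the lower bound in (3) follows.

For general $b$, the process $\sqrt{L_t}\,e^{V_t/12}$ is a supermartingale by (9). On $\{V>b\}$ we have $V_\tau\ge b-1$. Hence
$$1-d_b=\mathbb E\min\{1,L_\tau\}\le P(V\le b)+e^{-(b-1)/12}.$$
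Together with (8), this proves (4).

*Step 3: Limits.* The faithful case follows from (3). If $V\to\infty$ in probability, then (4) gives $D\to1$.

Conversely, the third inequality in (9) gives $\mathbb EL_\tau^{-1}\le e^{2b}$. By Lemma 2 and Cauchy–Schwarz,
$$1-D+\mathrm{err}(b)\ge\mathbb E\bigl[\min\{1,L_\tau\};\,V\le b\bigr]\ge\frac{P(V\le b)^2}{1+e^{2b}}.$$
So $D\to1$ forces $P(V\le b)\to0$ for every $b$.

For the critical case we use the martingale central limit theorem [15, Chapter 3]. It states that if the differences of a martingale array are bounded by a constant tending to zero, and the sum of their conditional variances tends in probability to a constant $v$, then their sum converges in law to $\mathcal N(0,v)$.

Take $b=v+1$. The difference $\sum_{t\le\tau}\xi_t^2-V_\tau$ has second moment at most $\theta^2b$. Expanding the logarithm therefore gives $\log L_\tau\Rightarrow\mathcal N(-v/2,v)$. Hence $d_b\to2\Phi(\sqrt v/2)-1$, and (8) transfers this limit to $D$. ∎

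### 6.4 Proof of Theorem 2

*Upper bounds.* These are trivial if $\theta>1/4$. Otherwise put $e_t=\mu(\pi_t\ne\pi^\circ)$. The quantity $t-1-A_t(x,\pi_t(x))$ counts the rounds $s<t$ with $\pi_s(x)\ne\pi_t(x)$. It lies in $[0,T]$, and its mean is at most $\sum_{s<t}(e_s+e_t)$. Therefore
$$\sum_t\sigma_t^2\le T\sum_t\sum_{s<t}(e_s+e_t)\le T^2\sum_te_t.$$
So $\mathbb E_PV\le\theta^2R$, and (3) gives $D\le C\theta\sqrt R$. The CTR error is at most $D$.

*Lower bound on $D$.* Let $G$ contain half the mass of every class. Put $k=\lfloor T/3\rfloor$, and let $m$ be the largest odd integer not exceeding $\min\{R,k\}$. Then $k\ge T/5$ and $m\ge R/15$.

Play arm 1 for $k$ rounds. For the next $m$ rounds, play arm 2 on $G$ and arm 1 elsewhere. Then return to arm 1. This makes $m/2\le R$ deviations. Let $S$ count the users from $G$ in the second phase. Online, $S\sim\mathrm{Bin}(m,1/2)$.

Now run Algorithm 1. If the first phase does not stall, it leaves $w_k(x,1)=1-\beta_j(k)$ and $w_k(x,2)=1$ on class $j$. The second phase multiplies all eligible weights in a class by the same factor. So a user drawn from class $j$ in that phase belongs to $G$ with probability $1/(2-\beta_j(k))$.

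If the second phase stalls, complete $S$ by independent coins with these probabilities. Given the first phase, we then have $S\sim\mathrm{Bin}(m,q)$, where
$$q=\sum_j\frac{\phi_j}{2-\beta_j(k)}\ge\frac12+\frac{U_k}4.$$
If the first phase stalls, put $q=1$ and $S=m$.

Let $\psi(q)=\Pr(\mathrm{Bin}(m,q)>m/2)$. Then $\psi(1/2)=1/2$ and
$$\psi'(q)=m\binom{m-1}{(m-1)/2}\bigl(q(1-q)\bigr)^{(m-1)/2}.$$
This is at least $c\sqrt m$ when $|q-1/2|\le1/(4\sqrt m)$. By (5) and the Paley–Zygmund inequality, $U_k\ge k/(4n)$ with probability at least $1/8$. Since $q\ge1/2$ always,
$$\mathbb E\psi(q)-\tfrac12\ge c\min\{1,\theta\sqrt R\}.\tag{10}$$
The event "the run stalls or $S>m/2$" has probability $1/2$ online and at least $\mathbb E\psi(q)$ under the evaluator. This proves the lower bound on $D$.

*Lower bound on the CTR error.* Take $R=T$. Let arm 1 always pay $1$ and all other arms pay $0$. Change the third phase so that it plays arm 2 when $S>m/2$. The total reward is at most
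$$k+(m-S)+(T-k-m)\mathbf 1\{S<m/2\},$$
with equality online. Under the evaluator, $\mathbb ES\ge m/2$. Since $T-k-m\ge T/3$, the CTR error is at least a third of the left side of (10). ∎

### 6.5 Proof of Theorem 3

Let $e_t$ be the measure of the set on which $\pi_t$ chooses the worse arm. Its expected regret in that round is at least $e_t^2/8$, the value for an interval centred at $\gamma$. Cauchy–Schwarz gives, uniformly in $\gamma$,
$$\mathbb E_P\sum_te_t\le T^{1/2+o(1)}.\tag{11}$$
By Theorem 2, $D\le T^{5/4+o(1)}/n$. This proves part 1.

For part 2, fix an integer $k\ge2$ and $\zeta\in(0,1/7)$ with $\alpha(5/2-5\zeta)>2$. Put
$$m=\lfloor T^{1-3\zeta}\rfloor,\qquad\delta=T^{-1/2+\zeta},\qquad\gamma_i=\tfrac12+i\delta\ \ (1\le i\le k),\qquad I=[\tfrac12,\tfrac12+k\delta].$$
Let $M_t^i(x)$ count the rounds $s\le t$ in which $\pi_s(x)$ is the worse arm under $\gamma_i$.

*Early mistakes are unavoidable.* The optimal policies for $i\ne i'$ disagree on a subset of $I$ of measure at least $\delta$. Hence $\int_I(M_m^i+M_m^{i'})\ge m\delta$, and the $k$ events $\{\int_IM_m^i<m\delta/2\}$ are disjoint.

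The online laws of the first $m$ rounds under the $\gamma_i$ have pairwise relative entropy $O(mk^2\delta^2)=o(1)$. So for some $i$, with probability at least $1-1/k-o(1)$ under $\gamma_i$, we have $\int_IM_m^i\ge m\delta/2$. Fix this $i$ and drop it from the notation. Since $M_m\le m$, on this event the set
$$G=\{x\in I:M_m(x)\ge m/(4k)\}$$
has measure at least $\delta/4$.

*Correcting them creates unequal ages.* By (11), with probability $1-o(1)$ we also have
$$\int_0^1M_T=\sum_te_t\le T^{1/2+\zeta/2}.$$
Then all but $o(T)$ rounds satisfy $t>m$ and $e_t\le\delta/8$. Moreover, $M_T\le m/(8k)$ outside a set of measure $o(1)$.

Fix such a round. Wherever $\pi_t(x)$ is optimal, its age is $t-1-M_{t-1}(x)$. Thus a set of measure at least $\delta/8$ has age at most $t-1-m/(4k)$. For large $T$, at least half of every class has age at least $t-1-m/(8k)$.

A variance is half the mean squared difference of two independent copies. Consequently
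$$\sigma_t^2\ge\frac\delta{16}\Bigl(\frac m{8k}\Bigr)^2,\qquad\text{and so}\qquad V\ge\frac{c\,T^{5/2-5\zeta}}{k^2n^2}\to\infty.$$

This bound on $V$ holds with probability at least $1-1/k-o(1)$. Since $\theta\to0$, applying (4) and letting $b\to\infty$ gives $\liminf\sup_\gamma D\ge1-1/k$. Finally let $k\to\infty$. ∎

### 6.6 Proof of Theorem 4

*The bounds.* Lemma 1(c), with constant $F_s$, gives $\beta_j(t)=t/n+o_p(1)$ at any deterministic time $t\le T$. So with probability tending to one, all loads stay below $(1+\theta)/2$ and there is no stall.

Until a load exceeds $(1+\theta)/2$, we have $\ell_t\le2/(1-\theta)$. Apply Lemma 1(c) to the sum of (1), stopped at that time. This gives
$$\Bigl\|1-w_T-\frac1n\sum_tg_t\ell_t\Bigr\|=o_p(1).$$
The conditional mean of $f(x_t)$ in step 2 of Algorithm 1 is $\int fg_t\ell_t\,dQ$. The sum of the deviations from these means has variance at most $T$. Hence
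$$\frac1T\sum_tf(x_t)=\frac1\theta\int f\,y_T\,d\mu+o_p(1).\tag{12}$$

Write $\beta_j=\beta_j(T)$. Averaging (2) over class $j$ gives
$$1-\beta_j\le\Pi_j(T)\le(1-\beta_j/K)^K.$$
Substituting back into (2), for every $x\in\mathcal X_j$,
$$1-(1-\beta_j/K)^K\le y_T(x)\le K\bigl(1-(1-\beta_j)^{1/K}\bigr).$$
Since $\beta_j\to\theta$ in probability, (12) proves both bounds.

*Sharpness.* Let $G$ contain a small fraction $p$ of every class, and take $f=\mathbf 1_G$. We use policies that are constant on $G$ and on its complement. Then $y_t$ is constant on $\mathcal X_j\setminus G$, where it differs from $\beta_j(t)$ by at most $pK$. Below, $\approx$ means equality up to $O(p)+o_p(1)$, with $K$ and $\theta$ fixed.

For $\lambda_+$, always play arm 1 outside $G$. There $y_t=1-\Pi_j(t)$, so $\Pi_j(t)\approx1-t/n$. On $G$, play the arms in consecutive blocks, ending block $i$ at round
$$\bigl\lfloor T\bigl(1-(1-\theta)^{i/K}\bigr)/\theta\bigr\rfloor.$$
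Each block multiplies $\Pi_j$, and hence the weight of its arm on $G$, by a factor $\approx(1-\theta)^{1/K}$. Thus $y_T\approx\theta\lambda_+$ on $G$.

For $\lambda_-$, always play arm 1 on $G$, and play the arms in $K$ equal blocks elsewhere. Outside $G$, each block increases $y_t$ by $\approx\theta/K$. Each arm therefore ends with weight $\approx1-\theta/K$ there, and $\Pi_j(T)\approx(1-\theta/K)^K$. On $G$ we get $y_T=1-\Pi_j(T)\approx\theta\lambda_-$.

By (12), the two schedules give $T^{-1}\sum_tf(x_t)=p(\lambda_\pm+O(p))+o_p(1)$. Letting $p\to0$ proves sharpness. ∎

## 7 Conclusions

For $T=o(n)$, the evaluator of [1] reproduces an online run exactly in the limit when, and only when, the accumulated within-class variance of recommendation ages is negligible against $n^2$. Its safe horizon is $n^{2/3}$ over all algorithms. On a linear threshold problem it is $n^{4/5+o(1)}$ for every learner with subpolynomial regret. Both are shorter than the roughly $n$ exact rounds obtained by discarding rejected events. Extending the criterion to nonuniform logging, and to horizons proportional to $n$, remains open.

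## References

[1] M. Yang, Q. Li, Z. Qin, J. Ye. Hierarchical adaptive contextual bandits for resource constraint based recommendation. WWW 2020. arXiv:2004.01136.

[2] L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW 2010.

[3] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM 2011.

[4] M. Dudík, D. Erhan, J. Langford, L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. UAI 2012. arXiv:1210.4862.

[5] O. Nicol, J. Mary, P. Preux. Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. ICML 2014. arXiv:1405.3536.

[6] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. AAAI 2015.

[7] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI 2016.

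[8] S. Tang et al. Towards data-driven offline simulations for online reinforcement learning. arXiv:2211.07614, 2022.

[9] H. Meng, N. Chen, X. Gao. Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919, 2026.

[10] Y. Wen. Fast A/B/n testing: exact multi-policy comparison via tree-coupled feedback sharing. arXiv:2608.12831, 2026.

[11] P. Diaconis, D. Freedman. Finite exchangeable sequences. Annals of Probability 8, 1980.

[12] P. Efraimidis, P. Spirakis. Weighted random sampling with a reservoir. Information Processing Letters 97, 2006.

[13] W. Dai, V. T. Hoang, S. Tessaro. Information-theoretic indistinguishability via the chi-squared method. CRYPTO 2017.

[14] J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*, second edition. Springer, 2003.

[15] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[16] A. Goldenshluger, A. Zeevi. Woodroofe's one-armed bandit problem revisited. Annals of Applied Probability 19, 2009.
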